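# Sharp Thresholds and Lower Bounds for EM and Easy-EM in Two-Component Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Qian, Caramanis, Chen and Davis (2019) proved that EM converges from a random start for a symmetric mixture of two linear regressions. Their finite-sample algorithm draws a fresh batch at every iteration and begins with a simplified update, Easy-EM. They asked whether Easy-EM can be removed. We show that the answer depends on the batch size. At every signal-to-noise ratio (SNR), each update has an explicit sharp threshold, below which exponentially many iterations make no progress. Without noise, the threshold for exact recovery by EM alone is $(\pi^2+8)d/12\approx1.489d$ samples per iteration. Starting with Easy-EM lowers it to about $1.427d$, and no other interleaving does better. At low SNR the ranking of the two updates is reversed. We also prove an iteration lower bound, with a sharp constant, for arbitrary E-steps and M-steps on fresh batches. As the SNR tends to zero, unmodified EM attains this bound, while Easy-EM needs $3/2$ times as many samples.

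## 1 Introduction

Mixed linear regression (MLR) with two symmetric components is one of the few models in which EM is known to converge globally. The finite-sample guarantee of Kwon et al. (2019) has three costs. It uses Easy-EM for the first iterations, unless each batch has about $d^2$ samples. At a low SNR $\eta$, it asks for batches of order $\eta^{-6}d$. Finally, it spends order $\log d$ batches leaving the region nearly orthogonal to the true parameter.

The population update cannot tell us which of these costs are real. A finite batch adds a component in a random direction to the iterate, and this component competes with the growth of the signal. EM and Easy-EM have the same population limit, but they add components of different lengths.

In this work we determine the outcome of this competition exactly. We then show that no redesign of the E-step or M-step removes the factor $\log d$.

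### 1.1 Basic Setup and the Two Updates

The data follow
$$y_i=z_i\langle x_i,\beta^*\rangle+e_i,$$
where $x_i\sim\mathcal N(0,I_d)$, $e_i\sim\mathcal N(0,\sigma^2)$ and the uniform signs $z_i$ are independent. The SNR is $\eta=\|\beta^*\|/\sigma$.

Each iteration draws a fresh batch of $m$ samples, with design matrix $X\in\mathbb R^{m\times d}$. From the current iterate $\beta$, the E-step computes $w_i=y_i\tanh(y_i\langle x_i,\beta\rangle/\sigma^2)$. The next iterate is
$$\text{(EM)}\quad \tilde\beta=(X^\top X)^{-1}X^\top w,\qquad\qquad \text{(Easy-EM)}\quad\tilde\beta=X^\top w/m .$$
When $\sigma=0$ we write $\eta=\infty$ and take $w_i=|y_i|\operatorname{sign}\langle x_i,\beta\rangle$. A *random start* is a uniform point on a sphere of any fixed radius $r_0>0$.

### 1.2 Related Work and Main Contributions

Balakrishnan et al. (2017) proved local convergence of EM in this model, and Kwon et al. (2019) proved global convergence. Kwon, Ho and Caramanis (2021) obtained near-minimax rates on a reused sample. Their global theorem still begins with Easy-EM in the regime where the direction is estimable. Luo and Hashemi (2024) described the noiseless population trajectory.

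The closest work on fresh batches is by Chandrasekher, Pananjady and Thrampoulidis (2023). They derive two-dimensional deterministic recursions for a general family of updates, and the recursion (1) below is of their form. They prove global convergence of alternating minimization when $m/d$ is sufficiently large and the noise is small. Our interest is in the value of $m/d$ at which convergence fails, at every noise level. Online SGD has a related critical step size (Ben Arous et al., 2022).

For lower bounds, Ben Arous et al. (2021) treat online SGD itself, and Kovačević et al. (2026) separate it from full-batch gradient descent. Celentano et al. (2020) treat general first-order methods for a bounded number of iterations. Another line of work restricts memory (Dudeja and Hsu, 2024; arXiv:2612.42591). Our lower bound allows unlimited memory, a growing number of iterations, and access to the sample covariance. Its round-by-round information recursion follows the idea that Simchowitz, El Alaoui and Recht (2018) used for PCA. Its constant comes from the spectral threshold of Mondelli and Montanari (2019).

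**Main Contributions.** We find the sharp batch-size thresholds of EM and Easy-EM at every SNR (Theorem 1). Their limiting values are as follows.

| Threshold for $m/d$ | $\eta\to0$ | $\eta=\infty$ |
|---|---|---|
| EM | $\sim 1/(2\eta^2)$ | $(\pi^2+8)/12$ |
| Easy-EM | $\sim 3/(4\eta^2)$ | $\pi^2/12$ |

We answer the question of Kwon et al. in their sample-splitting setting. Easy-EM can be removed at the cost of a constant factor in the batch size (Proposition 1), and cannot always be removed for free (Theorem 2). We then prove a non-asymptotic lower bound for all procedures built from E-steps and M-steps on fresh batches (Theorem 3), and show that it is attained. To our knowledge, neither the thresholds nor this bound were known.

### 1.3 A Roadmap and Proof Outline

**Analysis of the two updates:**

- **One Step.** We write down the exact law of one iteration. The error along $\beta^*$ has order $m^{-1/2}$, even with the inverse covariance.
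- **The Equator.** On the hyperplane orthogonal to $\beta^*$, the norm converges to a value that depends on the batch size. A small batch inflates this norm until the population saddle becomes an attractor.
- **Switching.** Without noise, Easy-EM needs larger batches as the angle shrinks, and EM needs smaller ones. The two requirements cross once.

**Analysis of general procedures:**

- **Information per Round.** What a batch reveals is controlled by the uncertainty in the hidden labels. We bound this uncertainty in terms of the current angle.

**Paper Organization.** Section 2 studies one iteration. Section 3 gives the thresholds, and Section 4 gives the general lower bound. Proofs are in the Appendix.

## 2 The Finite-Sample Update

### 2.1 Basic Notation

Let $u=\beta^*/\|\beta^*\|$, and let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\beta$ and $\beta^*$. For finite $\eta$ we scale so that $\sigma=1$ and put
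$$s=\sqrt{1+\eta^2},\qquad\rho=\eta^2/(1+\eta^2).$$
For $\eta=\infty$ we scale so that $\|\beta^*\|=1$.

In Sections 2 and 3, $m=\lfloor\alpha d\rfloor$, with $\alpha>1$ whenever EM is used. We fix $\eta,\alpha,r_0$ and let $d\to\infty$. Constants $c,C$ may depend on these fixed quantities. "With high probability" means with probability $1-o(1)$.

### 2.2 An Explicit Description of One Iteration

The *state* of $\beta\neq0$ is $(a,r)=(\langle\beta,u\rangle,\|\beta\|)$. Let $M=\mathbb E[w_1x_1]$ be the population update, and let $Q=\mathbb E[w_1^2]$. Define
$$a'=\langle M,u\rangle,\qquad r'^2=\|M\|^2+N,\qquad N=\begin{cases}(Q-\|M\|^2)/(\alpha-1)&\text{for EM},\\ Q/\alpha&\text{for Easy-EM}.\end{cases}\tag{1}$$

By rotation invariance, $(a',r')$ depends only on $(a,r)$. This map is continuous, and it is $C^1$ where $|a|<r$. We have $r'>0$ because $\langle M,\beta\rangle>0$. Reflection in $u^\perp$ shows that $a'$ is odd in $a$ and $r'$ is even in $a$.

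**Lemma 1.** *Let $(\tilde a,\tilde r)$ be the state after one finite-sample step from $(a,r)$.*

*(a) Uniformly in $(a,r)$ and $0<t\le1$,*
$$\mathbb P\big(|\tilde a-a'|+|\tilde r^2-r'^2|>t\big)\le Ce^{-cdt^2}.$$

*(b) If $(a,r)\to(0,\bar r)$ with $\bar r>0$, then $\sqrt d(\tilde a-a')$ converges in law to a centered Gaussian whose variance is determined by $\bar r$.*

In particular, over any fixed number of steps from a compact set of states, the iterates follow (1) up to $o_P(1)$.

### 2.3 Structural Properties at the Equator

Let $Z,g$ be independent standard Gaussians and let $P=|Zg|$. For $\nu>0$ define
$$A(\nu)=\mathbb E[P\tanh(\nu P)],\qquad K(\nu)=\frac{1-A(\nu)/\nu}{A(\nu)^2},\qquad G(\nu)=1+\rho\Big(1+\frac{\nu A'(\nu)}{A(\nu)}\Big).$$
Both $A/\nu$ and $A'$ decrease strictly from $1$ to $0$. Hence
$$L(\nu):=s^2\,G\,A/\nu=(1+2\eta^2)A/\nu+\eta^2A'$$
is decreasing and equals $1$ at a unique point $\nu_\eta$. With $K$ and $G$ evaluated at $\nu_\eta$, set
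$$\alpha_{\rm EM}=1+\frac{K-1}{G^2-1},\qquad\qquad\alpha_{\rm Easy}=\frac{K}{G^2-1}.\tag{2}$$
For $\eta=\infty$, use $K\equiv\pi^2/4$ and $G\equiv2$. We write $\alpha_c$ for the threshold of the update under discussion.

**Lemma 2.** *The map $r\mapsto r'(0,r)$ has a unique positive fixed point $r_*$. It attracts every $r>0$, and $|\partial_rr'(0,r_*)|<1$. The multiplier $\Lambda=\partial_aa'(0,r_*)$ is positive and satisfies*
$$\Lambda^2=\frac{G^2}{1+(K-1)/(\alpha-1)}\ \text{ for EM},\qquad\Lambda^2=\frac{G^2}{1+K/\alpha}\ \text{ for Easy-EM},\tag{3}$$
*where $K$ and $G$ are evaluated at $sr_*$. The numbers $\Lambda-1$ and $\alpha-\alpha_c$ have the same sign.*

## 3 Main Results on the Batch Size

### 3.1 Escape from a Random Start

**Theorem 1 (Sharp Threshold).** *Let $\eta\in(0,\infty]$, and run EM or Easy-EM from a random start.*

*(a) If $\alpha<\alpha_c$, then for every $1\le T\le e^{cd}$, with high probability,*
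$$\max_{t\le T}\cos\theta_t\le C\sqrt{\log(dT)/d}.$$

*(b) If $\alpha>\alpha_c$, there is a constant $\gamma>0$ such that the first time at which $\cos\theta_t\ge\gamma$ is*
$$(1+o_P(1))\,\frac{\log d}{2\log\Lambda}.$$

Thus, below the threshold, $T\ge d$ iterations achieve only the order of correlation of $T$ random guesses.

By (2), $\alpha_{\rm EM}-\alpha_{\rm Easy}=(G^2-2)/(G^2-1)$. Since $1+\rho\le G\le1+2\rho$, Easy-EM has the smaller threshold for all $\eta\ge0.85$. EM has the smaller threshold for all $\eta\le0.5$.

### 3.2 Removing Easy-EM

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. Let $\eta<\infty$, $0<\epsilon\le1$ and $\alpha\ge1+C_1(1+\eta^{-2})/\epsilon^2$. With high probability, EM from a random start reaches $\tan\theta_t\le\epsilon$ within $2(1+\eta^{-2})\log d$ iterations.*

So in high dimension the batch needed to find the direction scales as $\eta^{-2}d$ rather than $\eta^{-6}d$. Theorem 1 shows that this order is optimal for both updates.

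### 3.3 When Easy-EM Is Necessary

For $0<\psi<\pi/2$, define
$$D(\psi)=\psi\cot\psi\,(\psi\cot\psi+2\cos^2\psi),\qquad U(\psi)=\int_\psi^{\pi/2}4x\cos^2x\,dx .$$
The sum $D+U$ decreases from $2+\pi^2/4$ to $0$. Let $\psi_0\approx0.678$ be the solution of $D+U=\pi^2/4$, and put
$$\alpha_{\rm hyb}=\frac{\pi^2}{4D(\psi_0)}\approx1.427 .$$

**Theorem 2 (Exact Recovery).** *Let $\eta=\infty$ and $\alpha>1$, and use a random start. Then $1<\alpha_{\rm hyb}<(\pi^2+8)/12$, and each statement below holds with high probability.*

*(a) If $\alpha>(\pi^2+8)/12$, EM returns $\pm\beta^*$ exactly after $O(\log d)$ iterations. If $\alpha<(\pi^2+8)/12$, it is trapped as in Theorem 1(a).*

*(b) If $\alpha>\alpha_{\rm hyb}$, then $C\log d$ iterations of Easy-EM followed by $C\log\log d$ iterations of EM return $\pm\beta^*$ exactly.*

*(c) If $\alpha<\alpha_{\rm hyb}$, any given rule for choosing between the updates has $\theta_t\ge\pi/2-\psi_0\approx51^\circ$ for all $t\le e^{cd}$. The rule may know $\beta^*$ and see both candidate iterates before choosing.*

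For batches between $\alpha_{\rm hyb}d$ and $(\pi^2+8)d/12$, the two-stage scheme of Kwon et al. therefore succeeds in logarithmic time. Deleting its Easy-EM stage makes the time exponential.

## 4 Arbitrary E-Steps and M-Steps

### 4.1 The Lower Bound

An *EM-type procedure of width $k$* has fixed batch sizes $m_1,\dots,m_T$. In round $t$ it processes a fresh batch $(X,y)$ in two steps:

1. It chooses $V\in\mathbb R^{d\times k}$ with orthonormal columns, and observes $y$ and $XV$.
2. It chooses weights $W\in\mathbb R^{m_t\times k}$, and observes $X^\top W$ and $X^\top X$.

Every choice, including the final output, may be any randomized function of everything observed so far. The procedure may know $\eta$ and $\sigma$.

Width one covers EM, Easy-EM, hard EM and gradient EM, with arbitrary annealing, momentum and regularization. Width $k$ allows $k$ interacting runs. The model does not allow a new E-step on an old batch.

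**Theorem 3 (Iteration Lower Bound).** *Let $\eta<\infty$, and let $u$ be uniform on the sphere. Suppose that $d'=d-k-2\ge1$ and that every $m_t\ge4k+12$. Put $n=\sum_tm_t$. The output of every EM-type procedure satisfies*
$$\mathbb E\cos^2\theta\ \le\ \mathbb E\log\frac1{\sin^2\theta}\ \le\ \frac{C\,kT\log(dn)}{d'}\,\prod_{t=1}^T\Big(1+\frac{2\rho^2m_t}{d'}\Big),$$
*where $C$ depends only on $\eta$.*

Suppose that $k,T\le d^{o(1)}$ and $n\le d^{O(1)}$. Then constant correlation requires
$$\sum_t\log(1+2\rho^2m_t/d)\ge(1-o(1))\log d.$$
This has three consequences:

- With batches of size $\alpha d$, one needs $T\ge(1-o(1))\log d/\log(1+2\rho^2\alpha)$.
- With a fixed number $T$ of iterations, one needs $n\ge d^{1+1/T-o(1)}$.
- With any such schedule, one needs $n\ge(1-o(1))\,d\log d/(2\rho^2)$.

### 4.2 Attaining the Bound

Consider the following version of Oja's (1982) rule, normalized after each step:
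$$\tilde\beta=\beta+\frac\rho d\sum_{i=1}^m\Big(\frac{y_i^2}{s^2}-1\Big)\langle x_i,\beta\rangle x_i .\tag{4}$$
It is an EM-type procedure of width one.

**Proposition 2.** *Use a random start. If $m=\lfloor\alpha d\rfloor$, rule (4) reaches constant correlation after $(1+o_P(1))\log d/\log(1+2\rho^2\alpha)$ iterations. If $T$ is fixed and $m/d^{1+1/T}\to\infty$, then $\theta_T\to0$ in probability.*

All three consequences are therefore tight, the last by letting $\alpha\to0$.

At low SNR there is no need to modify EM. By Theorem 1(b), escape takes $(\mathcal C+o_P(1))\,d\log d$ samples, where $\mathcal C=\alpha/(2\log\Lambda)$.

**Corollary 1 (Optimality of EM at Low SNR).** *As $\eta\to0$, EM with $\alpha=\eta^{-2}$ has $\mathcal C\sim1/(2\eta^4)$, which matches the lower bound $1/(2\rho^2)$. For Easy-EM, the infimum of $\mathcal C$ over $\alpha>\alpha_{\rm Easy}$ is asymptotic to $3/(4\eta^4)$.*

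### 4.3 Discussions

Kwon et al. introduced Easy-EM to avoid an error term of order $d/m$ in the cosine, which they suspected to be an artifact. Lemma 1 confirms that there is no such error along $\beta^*$.

The inverse covariance instead affects the norm, in the two ways visible in (1). It removes $\|M\|^2$ from the variance $Q$, and it raises the multiplier of that variance from $1/\alpha$ to $1/(\alpha-1)$. The first effect dominates at the large batch sizes needed for low SNR. The second dominates at the small batch sizes that suffice for high SNR.

## 5 Conclusion

We determined the batch sizes at which EM, Easy-EM and their noiseless interleavings begin to work. We also found the best escape time available to any EM-type procedure. The thresholds are asymptotic in $d$ at fixed SNR, and all our results concern fresh batches. A natural next question is whether Theorem 3 has an equally sharp form when batches may be revisited.

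## References

- S. Balakrishnan, M. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*, 2017.
- G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*, 2022.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- K. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Ann. Statist.*, 2023.
- R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.
- F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.
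- J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS*, 2021.
- J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*, 2019.
- Z. Luo and A. Hashemi. Unveiling the cycloid trajectory of EM iterations in mixed linear regression. *ICML*, 2024.
- *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- E. Oja. A simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## Appendix A. Proofs for the Finite-Sample Update

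The weight $w_i$ is even in $y_i$. In Appendices A and B we may therefore take $y_i=\langle x_i,\beta^*\rangle+e_i$.

### A.1 Proof of Lemma 1

Choose coordinates whose first two axes span a plane containing $\beta$ and $\beta^*$. Split $X=[X_1\ X_2]$ and $\tilde\beta=(\tilde\beta_1,\tilde\beta_2)$ accordingly. Then $X_2$ is independent of $(X_1,w)$, and $M$ lies in the plane.

For Easy-EM, with an independent chi-square variable,
$$\tilde\beta_1=X_1^\top w/m,\qquad\|\tilde\beta_2\|^2=\|w\|^2\chi^2_{d-2}/m^2 .$$

For EM, let $\hat b=(X_1^\top X_1)^{-1}X_1^\top w$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_1$, and put $Y=\Pi X_2$. Block least squares gives
$$\tilde\beta_2=(Y^\top Y)^{-1}Y^\top\Pi w,\qquad\tilde\beta_1=\hat b-(X_1^\top X_1)^{-1}X_1^\top X_2\tilde\beta_2 .$$

Given $(X_1,w)$, we can identify $Y$ with an $(m-2)\times(d-2)$ standard Gaussian matrix, independent of $X_1^\top X_2$. Its polar factor is uniformly distributed and independent of $Y^\top Y$. Also, $v^\top(Y^\top Y)^{-1}v\sim1/\chi^2_{m-d+1}$ for every fixed unit vector $v$. Hence, jointly in law,
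$$\|\tilde\beta_2\|^2=\|\Pi w\|^2\,\frac{\mathrm{Beta}(\frac{d-2}2,\frac{m-d}2)}{\chi^2_{m-d+1}},\qquad\tilde\beta_1=\hat b+\|\tilde\beta_2\|(X_1^\top X_1)^{-1/2}h .$$
Here $h\sim\mathcal N(0,I_2)$, and the three new variables are independent of each other and of $(X_1,w)$.

Since $|w_i|\le|y_i|$, the averages $X_1^\top X_1/m$, $X_1^\top w/m$ and $\|w\|^2/m$ have sub-exponential summands, uniformly in $\beta$. Their means are $I_2$, $M$ and $Q$. Apply Bernstein's inequality to these averages and to the chi-square variables, writing the beta variable as a ratio of chi-squares. Use the Gaussian tail bound for $h/\sqrt m$. Since $\|\Pi w\|^2=\|w\|^2-\|X_1\hat b\|^2$, the formulas above give (a).

For (b), the Easy-EM error $\sqrt m(\tilde a-a')$ is a centered, normalized i.i.d. sum. For EM it equals
$$m^{-1/2}\sum_i\langle x_i,u\rangle(w_i-\langle x_i,M\rangle)+\sqrt N\langle h,u\rangle+o_P(1).$$
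In both cases the summands have bounded fourth moments, and their variances are continuous in $(a,r)$. Lyapunov's central limit theorem applies. ∎

### A.2 Proof of Lemma 2

*The map at the equator.* Let $\eta<\infty$, $\beta\perp u$ and $\nu=sr$. Write $y=sZ$ and $\langle x,\beta\rangle=rg$, where $Z$ and $g$ are independent. We use Gaussian integration by parts, as in the Hessian calculation of Kwon et al. Integrating in $g$, and then in $Z$, gives
$$\mathbb E[Z^2\operatorname{sech}^2(\nu Zg)]=\frac A\nu,\qquad\mathbb E[Z^4\operatorname{sech}^2(\nu Zg)]=\frac1\nu\mathbb E[Z^3g\tanh(\nu Zg)]=\frac{2A}\nu+A'.$$
Thus $\|M\|=sA$ and $Q=s^2B$, where $B=\mathbb E[Z^2\tanh^2(\nu P)]=1-A/\nu$.

Since $\mathbb E[\langle x,u\rangle^2\mid Z,g]=\rho Z^2+1-\rho$,
$$\partial_aa'(0,r)=\mathbb E[y^2\langle x,u\rangle^2\operatorname{sech}^2(\nu Zg)]=L(\nu).$$
Put $F=B-A^2$. The norm map is $\nu\mapsto\Psi(\nu)$, where
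$$\Psi^2=s^4\Big(A^2+\frac F{\alpha-1}\Big)\ \text{ for EM},\qquad\Psi^2=s^4\Big(A^2+\frac{A^2+F}\alpha\Big)\ \text{ for Easy-EM}.$$

*Contraction.* We claim that $|\nu F'|\le2F$. Let $S=(Z^2+g^2)/2$. Then $\mathbb ES=1$ and $P=S|\sin2\varphi|$, for an independent uniform angle $\varphi$. By symmetry, $\mathbb E[Z^2f(P)]=\mathbb E[Sf(P)]$ for every bounded $f$.

Put $\tau=\tanh(\nu P)$ and $\Delta=\tau-\nu P\operatorname{sech}^2(\nu P)$. Both are nonnegative and increasing in $P$. Chebyshev's association inequality with weight $P$ gives
$$\mathbb E[P\tau]\,\mathbb E[P\Delta]\le\mathbb E[P]\,\mathbb E[P\tau\Delta]\le\mathbb E[S\tau\Delta].$$
Hence
$$2F-\nu F'=2\big(\mathbb E[S\tau\Delta]-\mathbb E[P\tau]\,\mathbb E[P\Delta]\big)\ge0.$$

For the other direction, Cauchy–Schwarz gives $A^2\le\mathbb E[S\tau^2]\,\mathbb E[S\sin^22\varphi]=B/2$. Since $B'\ge0$ and $0<\nu A'<A$, we get $2F+\nu F'\ge2B-4A^2\ge0$. This proves the claim.

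Now $\Psi^2$ is a positive combination of $A^2$ and $F$, so
$$\Big|\frac{d\log\Psi}{d\log\nu}\Big|<1 .$$
Moreover, $\Psi$ is bounded, and $\Psi/\nu\ge s^2A/\nu>1$ near zero. There is therefore a unique fixed point $\nu_*=sr_*$. In the coordinate $\log\nu$, the map is a contraction on every compact interval centered at $\log\nu_*$. This proves attraction and linear stability.

*The threshold.* Substituting $\nu_*=\Psi(\nu_*)$ into $\Lambda=s^2GA/\nu_*$ gives (3). Both $L$ and $\Psi(\nu)/\nu$ are strictly decreasing, so $\Lambda-1$ has the sign of $\nu_\eta-\Psi(\nu_\eta)$. At $\nu_\eta$ we have $\nu_\eta=s^2GA$. The sign in question is thus that of $G^2-1-(K-1)/(\alpha-1)$ for EM, and that of $G^2-1-K/\alpha$ for Easy-EM. This gives (2).

*The noiseless case.* Let $a\ge0$ and $\psi=\pi/2-\theta$. Integration in polar coordinates gives $Q=1$ and the following components of $M$ along and orthogonal to $u$:
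$$M_\parallel=\tfrac2\pi(\psi+\sin\psi\cos\psi),\qquad M_\perp=\tfrac2\pi\cos^2\psi.\tag{5}$$
At the equator $r'$ is constant in $r$, $\|M\|=2/\pi$ and $\partial_aa'=4/(\pi r)$. The lemma follows with $G=2$ and $K=\pi^2/4$. ∎

*Limits of the thresholds.* As $\nu\to0$, we have $A/\nu\to1$, $A'\to1$ and $B/\nu^2\to\mathbb E[Z^4g^2]=3$. As $\eta\to0$, the function $L$ tends to $A/\nu<1$, so $\nu_\eta\to0$. Uniformly over $\nu\le\nu_\eta$, therefore,
$$K=3+o(1),\qquad G=1+(2+o(1))\eta^2.\tag{6}$$
This gives the low-SNR entries of the table in Section 1.2.

## Appendix B. Proofs for the Results on the Batch Size

### B.1 Proof of Theorem 1

*The first iterations.* Let $\bar r_j$ be the orbit of $r_0$ under $r\mapsto r'(0,r)$, and let $\ell_j=\partial_aa'(0,\bar r_j)>0$. By Lemma 2, $\bar r_j\to r_*$ and $\ell_j\to\Lambda$.

Initially $\sqrt d\,a_0\Rightarrow\mathcal N(0,r_0^2)$. Apply Lemma 1 conditionally on each iterate. By induction, for each fixed $j$,
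$$r_j\to\bar r_j\text{ in probability},\qquad\sqrt d\,a_j\Rightarrow\mathcal N(0,v_j),\qquad v_{j+1}\ge\ell_j^2v_j.\tag{7}$$

*A box around the fixed point.* Let $\mathcal B_\delta=\{|a|\le\delta,\ |r-r_*|\le\delta\}$. We have $a'(0,r)=0$ and $\partial_ar'(0,r)=0$. By Lemma 2, there is $\lambda<1$ such that, for all small $\delta$,
$$|r'-r_*|\le\lambda\delta,\qquad|a'-\Lambda a|\le\epsilon_\delta|a|\qquad\text{on }\mathcal B_\delta.\tag{8}$$
Here $\epsilon_\delta>0$ tends to $0$ with $\delta$.

*Part (a).* Fix $\delta$ with $\Lambda+\epsilon_\delta<1$, and fix $j$ with $|\bar r_j-r_*|<\delta/2$. By (7), the first $j$ iterates have cosine $O_P(d^{-1/2})$, and iterate $j$ lies in $\mathcal B_\delta$ with high probability.

By Lemma 1(a) and a union bound, all $T$ one-step errors are at most $\zeta=C\sqrt{\log(dT)/d}$ with high probability. Taking $c$ small makes $\zeta$ as small as we wish. By (8) and induction, the state then stays in the box, and
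$$|a_{t+1}|\le(\Lambda+\epsilon_\delta)|a_t|+\zeta.$$
Hence $|a_t|=O(\zeta)$ throughout.

*Part (b).* This part uses only the weaker tail bound $C/(dt^2)$ from Lemma 1(a). Take $\delta$ with $\Lambda-2\epsilon_\delta>1$, and let $H$ be large. Since $v_j\to\infty$, some fixed iterate $j$ lies in $\mathcal B_\delta$ and has $|a_j|\ge H/\sqrt d$, with probability at least $1-1/H-o(1)$.

From a state in the box, with probability at least $1-C_\delta/(da^2)$, the next state satisfies
$$\Lambda-2\epsilon_\delta\le|\tilde a|/|a|\le\Lambda+2\epsilon_\delta,\qquad|\tilde r-r_*|\le\delta.$$
As long as these bounds hold, the failure probabilities decrease geometrically. Their sum is $O_\delta(H^{-2})$. Since $H$ is arbitrary, with high probability the state exits through $|a|>\delta$, at a time between
$$\frac{\log d}{2\log(\Lambda+2\epsilon_\delta)}-O_P(1)\qquad\text{and}\qquad\frac{\log d}{2\log(\Lambda-2\epsilon_\delta)}+O_P(1).$$

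Fix one admissible value $\delta_1$, and set $\gamma=\delta_1/(r_*+\delta_1)$. For small $\delta$, the cosine is below $\gamma$ throughout $\mathcal B_\delta$. After the exit from $\mathcal B_\delta$, the same growth estimate in $\mathcal B_{\delta_1}$ brings the cosine to $\gamma$ in $O_\delta(1)$ steps. Letting $\delta\to0$ completes the proof. ∎

### B.2 Proof of Proposition 1

Assume $a\ge0$. Kwon et al. (2019, Lemma 1 and Appendix B.1) prove that
$$M=R\,\beta/\|\beta\|+S\beta^*,\qquad R>0,\qquad S/R\ge\eta\cos\theta/(1+\eta^2).$$
It follows that $\tan\angle(M,\beta^*)\le\tan\theta/(1+\rho)$.

Write $y=sZ$, $\langle x,\beta\rangle=rg$ and $\nu=sr$, where $Z$ and $g$ may now be correlated. Then $Q\le15s^2\min(1,\nu^2)$. A union bound gives $\mathbb P(|Zg|\ge1/16)\ge1/2$, so
$$\|M\|\ge s\,\mathbb E[Zg\tanh(\nu Zg)]\ge\tfrac s{32}\tanh(\nu/16).$$
Thus $Q\le C_0\|M\|^2$ for an absolute constant $C_0$.

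Take $C_1=4C_0$, so that $\zeta:=C_0/(\alpha-1)\le\rho\epsilon^2/4$. The angle $\theta'$ of the state $(a',r')$ satisfies
$$\tan^2\theta'\le(1+\zeta)\Big(1+\frac{\tan^2\theta}{(1+\rho)^2}\Big)-1\le\zeta+\frac{\tan^2\theta}{1+\rho}.\tag{9}$$

Letting $\theta\to\pi/2$ at $r=r_*$ shows that $\Lambda^2\ge1+\rho$. By Theorem 1(b), constant correlation is reached within $(1+o_P(1))\log d/\log(1+\rho)$ iterations. The recursion on the right of (9) has its fixed point at most $\epsilon^2/2$. By Lemma 1, a bounded number of further iterations then gives $\tan\theta\le\epsilon$. Finally, $\log(1+\rho)\ge\rho\log2>\rho/2$. ∎

### B.3 Proof of Theorem 2

*The angle maps.* Differentiating (5) shows that $1-\|M\|^2=4U/\pi^2$. Direct expansion gives $M_\parallel^2\cot^2\psi-M_\perp^2=4D/\pi^2$.

The deterministic update of $\psi$ is
$$\cot^2\psi'=(M_\perp^2+N)/M_\parallel^2.$$
For both algorithms $\psi'$ is increasing in $\psi$, because $M_\parallel$ increases while $M_\perp$ and $N$ do not. The difference $\psi'-\psi$ has the sign of $\alpha-f(\psi)$, where
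$$f_{\rm Easy}=\frac{\pi^2}{4D},\qquad f_{\rm EM}=1+\frac UD .$$

Since $D$ decreases, $f_{\rm Easy}$ increases from $\pi^2/12$ to $\infty$. We show that $f_{\rm EM}$ decreases. With $x=2\psi$, differentiation gives
$$\frac{D'}{U'}=1+\frac1{2\sin^2\psi}\Big(\frac x{\sin x}-\frac{\sin x}x\Big).$$
For $j\ge1$, the coefficient of $x^{2j}$ in $x/\sin x$ is
$$2\pi^{-2j}\sum_{l\ge1}(-1)^{l+1}l^{-2j}\ge\pi^{-2j}.$$
For $j\ge2$ this exceeds $1/(2j+1)!$. So the bracket is a power series with nonnegative coefficients and leading term $x^2/3$. Since $\psi/\sin\psi$ also increases, $D'/U'$ increases strictly, and it tends to $\infty$ at $\pi/2$.

Both $D$ and $U$ vanish at $\pi/2$. Hence $D(\psi)/U(\psi)$ is the average of $D'/U'$ over $[\psi,\pi/2]$ with weight $-U'$. It follows that $f_{\rm EM}$ decreases strictly from $(\pi^2+8)/12$ to $1$.

The two curves therefore cross only at $\psi_0$, at height $\alpha_{\rm hyb}$. This proves the stated inequalities for $\alpha_{\rm hyb}$.

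Since $r'\ge\|M\|\ge2/\pi$, Lemma 1 shows that either finite-sample angle is within any fixed distance of $\psi'$ with probability $1-Ce^{-cd}$, uniformly in the current iterate.

*Part (c).* Both maps send $[0,\psi_0]$ into $[0,\psi_0-\delta]$ for some $\delta>0$. Take a union bound over both candidates at each of $e^{cd}$ steps, with $c$ small enough.

*The final iterations of EM.* Suppose that $\theta$ is small and, without loss of generality, that $a>0$. Since $Q=1$,
$$\mathbb E\|w-X\beta^*\|^2=2m(1-M_\parallel)=\tfrac{4m}\pi(\theta-\sin\theta\cos\theta)\le m\theta^3 .$$
We also have $\sin\tilde\theta\le\|\tilde\beta-\beta^*\|\le\|w-X\beta^*\|/\sigma_{\min}(X)$. The standard Gaussian singular value bound gives $\sigma_{\min}(X)^2\ge cd$ with probability $1-e^{-cd}$. By Markov's inequality,
$$\mathbb P(\tilde\theta>\theta^{5/4})\le C\sqrt\theta+e^{-cd}.$$

Starting from $\theta\le\epsilon$, EM thus reaches $\theta\le d^{-2}$ in $O(\log\log d)$ steps, except with probability $O(\sqrt\epsilon)+o(1)$. In the next batch all signs are correct with probability at least $1-m\theta/\pi$. EM then returns $\beta^*$ and stays there.

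*Part (a).* The negative statement is Theorem 1(a). Above the threshold, Theorem 1(b) gives a constant $\psi>0$ in $O(\log d)$ steps. The EM map has $\psi'>\psi$ on all of $(0,\pi/2)$, so $O_\epsilon(1)$ more steps give $\theta\le\epsilon$. Apply the preceding argument and let $\epsilon\to0$.

*Part (b).* Here $\alpha>\pi^2/12$, so Easy-EM escapes in $O(\log d)$ steps. Its map has $\psi'>\psi$ on $(0,\psi_0]$, so it passes $\psi_0$ in $O(1)$ more steps. By monotonicity, it stays above $\psi_0$ until the switch with high probability. The EM map has $\psi'>\psi$ on $[\psi_0,\pi/2)$, and we finish as in (a). ∎

## Appendix C. Proofs for Arbitrary E-Steps and M-Steps

### C.1 Uncertainty Left by an E-Step

Fix $u$ and $V$, and put $q=\|V^\top u\|^2<1$. Let $\hat u$ be the unit vector along $(I-VV^\top)u$. For one sample, let $\xi=\langle x,\hat u\rangle$.

**Lemma 3.** *The quantity $v=\mathbb E\operatorname{Var}(\xi\mid y,V^\top x)$ satisfies $v\ge(1-q)^{2\rho^2}$.*

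*Proof.* Put $p=\rho q$. Write the response with its label removed as
$$zy/s=\sqrt p\,g+\sqrt{1-p}\,Z,$$
where $g$ is a standard Gaussian linear function of $V^\top x$, and $Z$ is a standard Gaussian independent of $V^\top x$. Then
$$\xi=\sqrt\omega\,Z+\sqrt{1-\omega}\,Z',\qquad\omega=\frac{\rho-p}{1-p}\le\rho,\tag{10}$$
where $Z'$ is a standard Gaussian independent of $(V^\top x,y,z)$.

Given $V^\top x$, the response reveals only $|\mu+Z|$, where $\mu=g\sqrt{p/(1-p)}$. The conditional variance of $Z$ is therefore $(\mu+Z)^2\operatorname{sech}^2(\mu(\mu+Z))$. For fixed $\mu$, its mean is
$$e^{-\mu^2/2}\,\mathbb E[Z^2\operatorname{sech}(\mu Z)]\ge e^{-\mu^2/2}(1+\mu^2)^{-3/2}\ge e^{-2\mu^2}.$$
Here we used $\operatorname{sech}t\ge e^{-t^2/2}$.

Averaging over $g$ gives $\mathbb Ee^{-2\mu^2}=\sqrt{(1-p)/(1+3p)}\ge(1-p)^2$. By (10) and two uses of the weighted AM–GM inequality,
$$v\ge1-\rho+\rho(1-p)^2\ge(1-\rho q)^{2\rho}\ge(1-q)^{2\rho^2}.\qquad∎$$

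### C.2 Proof of Theorem 3

Include the procedure's random seed in its history. Let $I_t$ be the mutual information between $u$ and the history after round $t$, so that $I_0=0$. Let $q_t=\|V_t^\top u\|^2$. Choose $V_{T+1}$ so that its range contains the output.

*Step 1: information bounds the angle.* If $u$ were independent of $V_t$, then $q_t$ would have the law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Under that law,
$$\mathbb E(1-q_t)^{-d'/2}=\frac{\Gamma(d/2)}{\Gamma(k/2+1)\,\Gamma((d-k)/2)}\le d^k .$$
The Donsker–Varadhan inequality therefore gives
$$\frac{d'}2\,\mathbb E\log\frac1{1-q_t}\le I_{t-1}+k\log d .\tag{11}$$

In Steps 2–4 we fix the history before round $t$ and drop the subscript $t$.

*Step 2: the first observation.* The law of $(y,XV)$ depends on $u$ only through $b=V^\top u$, which lies in the unit ball of $\mathbb R^k$. Given $V^\top x$, the variable $zy/s$ is Gaussian, with mean $\sqrt\rho\langle b,V^\top x\rangle$ and variance $1-\rho\|b\|^2\ge1-\rho$. So the KL divergence between the batch laws at $b$ and $b'$ is at most $Cm\|b-b'\|^2$.

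Mutual information is at most the average divergence from any fixed reference law. Take as reference the uniform mixture over an $m^{-1/2}$-net of the ball, of size at most $(3\sqrt m)^k$. This shows that the first observation adds at most $Ck\log m$ to the information.

*Step 3: reducing the second observation.* Condition also on $(y,XV)$, and hence on $W$. Take as reference the law of $(X^\top W,X^\top X)$ when the components of the rows of $X$ orthogonal to $V$ are redrawn as standard Gaussians. This law does not involve $u$.

Now fix $u$. Let $\xi=X\hat u\in\mathbb R^m$, let $\bar\xi$ be its conditional mean under the true law, and put $\xi^\circ=\xi-\bar\xi$. Let $j=2k+1$ and $\ell=m-j\ge m/2+5$. Choose an $m\times j$ matrix $H$ with orthonormal columns whose range contains $\bar\xi$ and the columns of $W$ and $XV$. Define
$$\zeta=H^\top\xi,\qquad R=\|\xi\|^2-\|\zeta\|^2=\|\xi^\circ\|^2-\|H^\top\xi^\circ\|^2 .$$

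Under both laws, the components of the rows orthogonal to $V$ and $\hat u$ are standard Gaussian and independent of $\xi$. A rotation of $\mathbb R^m$ that fixes the range of $H$ pointwise preserves their law. It also leaves $X^\top W$ and $X^\top X$ unchanged.

Thus the conditional law of the observation given $\xi$ depends only on $(\zeta,R)$, in the same way under both laws. By data processing, it suffices to bound the divergence of the law of $(\zeta,R)$ from $\mathcal N(0,I_j)\otimes\chi^2_\ell$.

*Step 4: bounding the divergence.* Let $f$ and $f_0$ be the true and reference densities of $(\zeta,R)$. Expectations in this step are over the whole batch, with $u$ fixed.

By (10), given the labels as well, $\xi$ is Gaussian with covariance $(1-\omega)I$, and $1-\omega\ge1-\rho$. Under this conditioning $\zeta$ and $R$ are independent, and $R/(1-\omega)$ is a noncentral $\chi^2_\ell$ variable. Such a variable has density at most $1/2$ and stochastically dominates $\chi^2_\ell$. Averaging over the labels gives
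$$\log f\le Cj,\qquad\|1/R\|_{L^2}\le C/m.$$

The coordinates of $\xi^\circ$ are i.i.d. with bounded moments and variance $v\ge1-\rho$. Hence $\big\|\,\|\xi^\circ\|^2-mv\big\|_{L^4}\le C\sqrt m$.

Given $(y,XV)$, these coordinates are independent and centered. By (10), each is a Gaussian plus a two-point variable, so it is sub-Gaussian with variance proxy $C(1+y_i^2)$. Therefore $Y=\|H^\top\xi^\circ\|^2$ satisfies $\|Y\|_{L^4}\le Cj\log m$. Since $Y\le\|\xi^\circ\|^2$, also $\|Y\|_{L^4}\le Cm$. Together these bounds give
$$\|R-mv\|_{L^4}^2\le Cmj\log m.$$

Use $-\log x\le(1-x)+(1-x)^2/x$ with $x=R/(mv)$. This yields
$$\mathbb E\log\frac{mv}R\le\frac{\mathbb EY+\|R-mv\|_{L^4}^2\,\|1/R\|_{L^2}}{mv}\le\frac{Cj\log m}m .$$

The reference density satisfies
$$-\log f_0=\frac j2\log2\pi+\frac{\|\xi\|^2}2+\log\big(2^{\ell/2}\Gamma(\ell/2)\big)-\Big(\frac\ell2-1\Big)\log R .$$
We have $\mathbb E\|\xi\|^2=m$. Stirling's formula bounds the third term by $\frac\ell2\log\ell-\frac\ell2+C$. Combining these estimates and applying Lemma 3,
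$$\mathbb E\log\frac f{f_0}\le\frac m2\log\frac1v+Ck\log m\le m\rho^2\log\frac1{1-q}+Ck\log m .$$

*Step 5: the recursion.* Average over $u$ and the history, add the bound from Step 2, and apply (11). With $J_t=I_t+k\log d$, we obtain
$$J_t\le\Big(1+\frac{2\rho^2m_t}{d'}\Big)J_{t-1}+Ck\log m_t .$$
Inductively every $J_t$ is finite, so (11) also justifies the assumption that $q_t<1$ almost surely.

It follows that $J_T\le CkT\log(dn)\prod_t(1+2\rho^2m_t/d')$. Since $\sin^2\theta\ge1-q_{T+1}$, one more use of (11) proves the theorem. ∎

### C.3 Proof of Proposition 2

Let $\|\beta\|=1$ and $\lambda=2\rho^2m/d$, and put $w=(y^2/s^2-1)\langle x,\beta\rangle$. Gaussian moments give
$$\mathbb E[wx]=2\rho a\,u,\qquad\mathbb Ew^2=2+8\rho a^2.$$
Decompose the update as for Easy-EM in Appendix A.1. Before normalization, its component in the plane is $\beta+\lambda au+O_P(\sqrt m/d)$. Its orthogonal component has squared norm $\lambda(1+4\rho a^2)(1+O_P(d^{-1/2}))$.

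For $m=\lfloor\alpha d\rfloor$, the normalized recursion is therefore
$$a'=\frac{(1+\lambda)a}{\sqrt{1+\lambda+(\lambda^2+2\lambda+4\rho\lambda)a^2}},$$
which has slope $\sqrt{1+\lambda}$ at zero. Chebyshev's inequality gives the one-step tail bound $C/(dt^2)$, and the central limit theorem gives the analogue of Lemma 1(b). The proof of Theorem 1(b) now applies with $r\equiv1$ and $\Lambda^2=1+2\rho^2\alpha$.

Suppose instead that $\lambda\to\infty$. As long as $1/|a|=O_P(\sqrt d)$, the signal $(1+\lambda)|a|$ dominates the in-plane error $O_P(\sqrt{\lambda/d})$. Hence $\tan^2\tilde\theta=O_P((1+\tan^2\theta)/\lambda)$. By induction from $\tan^2\theta_0=O_P(d)$,
$$\tan^2\theta_T=O_P(d/\lambda^T+1/\lambda).$$
This tends to zero when $m/d^{1+1/T}\to\infty$. ∎

### C.4 Proof of Corollary 1

Above either threshold we have $sr_*<\nu_\eta$, so (6) applies in (3).

For EM, $\alpha=\eta^{-2}$ exceeds $\alpha_{\rm EM}\sim1/(2\eta^2)$ when $\eta$ is small. Then $2\log\Lambda=(2+o(1))\eta^2$, and so $\mathcal C\sim1/(2\eta^4)$.

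For Easy-EM, uniformly over $\alpha>\alpha_{\rm Easy}$,
$$\frac1{\mathcal C}=\frac{(4+o(1))\eta^2}\alpha-\frac{3+o(1)}{\alpha^2}.$$
The supremum of this expression is $(4/3+o(1))\eta^4$, attained asymptotically at $\alpha=3/(2\eta^2)$. ∎
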